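\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\DD{\mathcal{D}}
\def\BB{\mathcal{B}}
\def\piemp{\pi^{(\textsf{em})}}
\def\pitil{\pi^{(0)}}
\def\piinterp{\hat \pi^{(\textsf{ip})}}
\def\pip{\pi^{(+)}}
\def\pim{\pi^{(-)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Distribution Estimation with Side Information:\\ Tight Bounds from a Random Urn}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study the squared-error minimax risk of estimating a discrete distribution that is known to lie in an $\ell_2$--ball around a given guess. Balasundaram and Thangaraj bounded this risk from above using an interpolation estimator, and from below using three separate reductions to hypothesis testing. We give a short, elementary proof of their bounds. The samples are drawn from a randomly filled urn, and the risk comes from the balls that are never drawn. The resulting lower bound matches the upper bound within a factor of $54$ for every guess, radius, sample size and alphabet size. This also settles the case of a general guess, which they left open.
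\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent samples $X^n = (X_1, \dots, X_n)$ from an unknown distribution $\pi$ on $d$ symbols, and wish to estimate $\pi$ in squared $\ell_2$--loss. Suppose also that $\pi$ is known to be within distance $\Delta$ of a given distribution $\pitil$. In a language model, for instance, $\pitil$ could be the next-word distribution of a synonym. We ask how much this side information reduces the minimax risk.

Without side information, the minimax risk is known exactly, and the lower bound comes from a Dirichlet prior \cite{trybula, kamath15}. The local model above is due to Balasundaram and Thangaraj \cite{bt}, and a version with KL loss appears in \cite{semantic}. We take the main result of \cite{bt} to be its minimax bounds for this model, Theorems 3.1--3.4 there. (Its partial ordering model is a separate problem, which we do not treat.) Each of the three lower bounds in \cite{bt} has its own proof. The first uses Le Cam's method with the Bretagnolle--Huber inequality, the second uses Assouad's lemma, and the third uses Le Cam's method with a trace identity and the Hellinger distance. They are shown to be tight for deterministic and uniform $\pitil$, and the general case is left open.

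In this article, we obtain all three bounds from one construction. Fill an urn with $m$ balls carrying i.i.d.\ labels, and let $\pi$ be the distribution of labels in the urn. Relabeling the balls that were never drawn changes $\pi$ but not the samples, so no estimator can follow the change. One second moment and one fourth moment turn this into a lower bound, with no divergences or testing lemmas. The bound has the right order for every $\pitil$. It implies the lower bounds of \cite{bt} with their constants, except for the constant in the third when $d \le 6$, which we recover by a short direct calculation.

The ingredients have precedents. Randomizing the unsampled part of a finite population is the idea behind the no-free-lunch theorem \cite[Section 5.1]{ssbd}. A prior with $2n$ atoms, in which the observed atoms cancel, is used for a transport loss in \cite{replication}. Working with a prior that lies only mostly inside the parameter set is familiar from Pinsker's theorem \cite{pinsker}. Our contribution is to localize the urn to an $\ell_2$--ball at a cost that does not depend on $d$. The proofs use no outside results.

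\noindent \textbf{Organization of the Paper.} Section~\ref{sec:notation} fixes notation and records a few identities. Section~\ref{sec:results} states the bounds and compares them with those of \cite{bt}. Section~\ref{sec:conclusions} concludes, and Section~\ref{sec:proofs} contains the proofs.

\section{Notation and Preliminaries}
\label{sec:notation}

\subsection{Notation}

Throughout, $d \ge 2$ and $n \ge 1$. We write $\|\cdot\|$ for the $\ell_2$--norm, $e_1, \dots, e_d$ for the standard basis of $\RR^d$, and $(x)_+ = \max(x, 0)$. The set of distributions on $[d]$ is $\DD_d$. For $q \in \DD_d$ and $r > 0$, let
\begin{equation}
    \BB(q, r) = \{\pi \in \DD_d : \|\pi - q\| \le r\}.
\end{equation}
An estimator is any map $\hat \pi : [d]^n \to \RR^d$. Its worst-case risk over the ball and the minimax risk are
\begin{IEEEeqnarray}{rCl}
    R(q, r, \hat \pi) &=& \max_{\pi \in \BB(q, r)} \EE[\|\pi - \hat \pi(X^n)\|^2], \\
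    R^*(q, r) &=& \inf_{\hat \pi} R(q, r, \hat \pi).
\end{IEEEeqnarray}
We allow zero probabilities. Excluding them changes neither quantity, since the risk is continuous in $\pi$ and the strictly positive distributions are dense in $\BB(q, r)$.

\subsection{Preliminaries}

Define $V(q) = 1 - \|q\|^2 = \sum_i q_i (1 - q_i)$. If $Y$ and $Y'$ are independent with distribution $q$, then $\EE[e_Y] = q$ and
\begin{IEEEeqnarray}{rCl}
    V(q) &=& \EE[\|e_Y - q\|^2] \nonumber \\
    &=& \tfrac 12 \EE[\|e_Y - e_{Y'}\|^2] = \PP(Y \ne Y'). \label{eqn:V}
\end{IEEEeqnarray}
In particular, the empirical estimator $\piemp = \frac 1n \sum_{t=1}^n e_{X_t}$ is unbiased and has risk $V(\pi)/n$.

\section{Problem Formulation and Results}
\label{sec:results}

Fix a guess $\pitil \in \DD_d$ and a radius $0 < \Delta \le 1$. We bound $R^*(\pitil, \Delta)$ in terms of $V_0 = V(\pitil)$ and
\begin{equation}
    \bar V = 1 - (\|\pitil\| - \Delta)_+^2, \qquad v = \max\left(V_0, \frac{\Delta}{4}\right).
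\end{equation}

\subsection{Upper Bound}

The estimator of \cite{bt} is $\piinterp = \alpha \piemp + (1 - \alpha) \pitil$. Its analysis there is already short, and we include it for completeness.

\begin{theorem}
\label{thm:ub}
With $\alpha = n \Delta^2 / (n \Delta^2 + \bar V)$,
\begin{equation*}
    R(\pitil, \Delta, \piinterp) \le \left(\frac{n}{\bar V} + \frac{1}{\Delta^2}\right)^{-1} \le \min\left(\Delta^2, \frac{\bar V}{n}\right).
\end{equation*}
\end{theorem}

This is \cite[Theorem 3.1]{bt} with a positive part inserted in $\bar V$. The remark below shows that the insertion is necessary.

\subsection{Lower Bounds}

Theorems 3.2, 3.3 and 3.4 of \cite{bt} state, respectively, that
\begin{IEEEeqnarray}{rCl}
    R^*(\pitil, \Delta) &\ge& e^{-\frac 45} \min\left(\frac{\Delta^2}{32}, \frac{\Delta}{100 n}\right), \label{eqn:bt1} \\
    R^*(\text{Unif}[d], \Delta) &\ge& \frac{e^{-2}}{8} \min\left(\Delta^2, \frac 1n\right) \text{ if } n \ge d, \IEEEeqnarraynumspace \label{eqn:bt2} \\
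    R^*(\pitil, \Delta) &\ge& \frac{V_0}{d - 1} \min\left(\frac{\Delta^2}{12}, \frac{1}{4n}\right). \label{eqn:bt3}
\end{IEEEeqnarray}
The urn gives the following single bound.

\begin{theorem}
\label{thm:lb}
For all $\pitil$, $\Delta$, $n$ and $d$,
\begin{equation}
    R^*(\pitil, \Delta) \ge \left(\frac{6n}{v} + \frac{43}{\Delta^2}\right)^{-1}. \label{eqn:main}
\end{equation}
\end{theorem}

\begin{corollary}
\label{cor:all}
For all $\pitil$, $\Delta$, $n$ and $d$,
\begin{IEEEeqnarray}{rCl}
    R^*(\pitil, \Delta) &\ge& \frac{1}{67} \min\left(\Delta^2, \frac{\Delta}{n}\right), \label{eqn:c1} \\
    R^*(\text{Unif}[d], \Delta) &\ge& \frac{1}{55} \min\left(\Delta^2, \frac 1n\right), \label{eqn:c2} \\
    R^*(\pitil, \Delta) &\ge& \frac{V_0}{6} \min\left(\frac{\Delta^2}{12}, \frac{1}{4n}\right), \label{eqn:c3} \\
    R^*(\pitil, \Delta) &\ge& \frac{1}{54} R(\pitil, \Delta, \piinterp). \label{eqn:c4}
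\end{IEEEeqnarray}
\end{corollary}

Since $32 e^{4/5} > 71$ and $8 e^2 > 59$, the bounds \eqref{eqn:c1} and \eqref{eqn:c2} imply \eqref{eqn:bt1} and \eqref{eqn:bt2}, and the condition $n \ge d$ is not needed. The bound \eqref{eqn:c3} is \eqref{eqn:bt3} with $d - 1$ replaced by $6$, so it implies \eqref{eqn:bt3} for $d \ge 7$. By \eqref{eqn:c4}, the interpolation estimator is always minimax up to a constant.

\noindent \textbf{Remark.} Take $\pitil = \text{Unif}[d]$ and $\Delta = 1$. Without the positive part in $\bar V$, the upper bound would be less than $2/(n \sqrt d)$, which contradicts \eqref{eqn:c2} for large $d$. For $\Delta \le \|\pitil\|$, the two versions coincide.

It remains to recover the constant in \eqref{eqn:bt3} for $d \le 6$. This is the only purpose of the next theorem, although it holds for every $d$.

\begin{theorem}
\label{thm:small}
\begin{equation}
    R^*(\pitil, \Delta) \ge \frac{V_0}{d - 1} \min\left(\frac{\Delta^2}{2}, \frac{1}{4n}\right).
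\end{equation}
\end{theorem}

\section{Conclusions}
\label{sec:conclusions}

We derived the minimax lower bounds for the local side information model by counting the undrawn balls of a random urn. The argument treats frequent and rare symbols alike, which is why the alphabet size does not appear. Theorems~\ref{thm:ub} and~\ref{thm:lb} together give
\begin{equation*}
    R^*(\pitil, \Delta) = \Theta\left(\min\left(\Delta^2, \frac{1 - \|\pitil\|^2 + \Delta}{n}\right)\right)
\end{equation*}
with absolute constants, which we have not tried to optimize.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:ub}}

Every $\pi \in \BB(\pitil, \Delta)$ has $\|\pi\| \ge (\|\pitil\| - \Delta)_+$, and so $V(\pi) \le \bar V$. The variance plus the squared bias of $\piinterp$ is
\begin{equation*}
    \frac{\alpha^2 V(\pi)}{n} + (1 - \alpha)^2 \|\pi - \pitil\|^2 \le \frac{\alpha^2 \bar V}{n} + (1 - \alpha)^2 \Delta^2.
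\end{equation*}
For the stated $\alpha$, the right side equals $(n / \bar V + 1/\Delta^2)^{-1}$.

\subsection{Proof of Theorem~\ref{thm:lb}}

\begin{lemma}
\label{lem:urn}
Let $q \in \DD_d$, $V = V(q)$ and $r > 0$. For every integer $m \ge 1$,
\begin{equation}
    R^*(q, r) \ge \frac Vm \left(1 - \frac 1m\right)^n \left(1 - \frac{4V + 2/m}{m r^2}\right).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Give $m$ balls i.i.d.\ labels $Y_1, \dots, Y_m \sim q$. Independently, draw balls $J_1, \dots, J_n$ uniformly with replacement, and set $X_t = Y_{J_t}$. Let $U$ be the set of balls that are never drawn. Let $Y_j'$ be a fresh label from $q$ for $j \in U$, and let $Y_j' = Y_j$ otherwise. Define
\begin{equation*}
    \pi = \frac 1m \sum_{j = 1}^m e_{Y_j}, \qquad \pi' = \frac 1m \sum_{j = 1}^m e_{Y_j'}.
\end{equation*}
Given $Y^m$, the samples $X^n$ are i.i.d.\ from $\pi$. Given $(J^n, X^n)$, the vectors $\pi$ and $\pi'$ are i.i.d., and any estimate $\hat \pi = \hat \pi(X^n)$ is fixed.

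Let $I$ and $I'$ be the indicators of $\pi \in \BB(q, r)$ and $\pi' \in \BB(q, r)$. Put $W = I (\pi - \hat \pi)$ and $W' = I' (\pi' - \hat \pi)$. Then
\begin{IEEEeqnarray}{rCl}
    R(q, r, \hat \pi) &\overset{(a)}{\ge}& \EE[\|W\|^2] \overset{(b)}{\ge} \tfrac 12 \EE[\|W - W'\|^2] \nonumber \\
    &\overset{(c)}{\ge}& \tfrac 12 \EE[I I' \|\pi - \pi'\|^2] \nonumber \\
    &\overset{(d)}{\ge}& \tfrac 12 \EE[\|\pi - \pi'\|^2] \nonumber \\
    && -\: r^{-2}\, \EE[\|\pi - q\|^2 \|\pi - \pi'\|^2]. \label{eqn:copies}
\end{IEEEeqnarray}
Here $(a)$ comes from conditioning on $Y^m$. Step $(b)$ holds because $W$ and $W'$ are i.i.d.\ given $(J^n, X^n)$, so that $\EE[\langle W, W' \rangle] \ge 0$. Step $(c)$ holds because $W - W' = \pi - \pi'$ when $I I' = 1$. Step $(d)$ uses the symmetry between $\pi$ and $\pi'$ and the pointwise bound
\begin{equation*}
    I I' \ge 1 - \frac{\|\pi - q\|^2 + \|\pi' - q\|^2}{r^2}.
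\end{equation*}

To compute the two moments in \eqref{eqn:copies}, condition on $J^n$ and let $k = |U|$. Write $Z_j = e_{Y_j} - q$ and $D_j = e_{Y_j} - e_{Y_j'}$. The pairs $(Z_j, D_j)$ are independent over $j$ and have mean zero. By \eqref{eqn:V}, the first term of \eqref{eqn:copies} is $k V / m^2$. The expectation in the second term is
\begin{equation*}
    \frac{1}{m^4} \sum_{a, b \in [m]} \, \sum_{j, l \in U} \EE[\langle Z_a, Z_b \rangle \langle D_j, D_l \rangle].
\end{equation*}
A summand vanishes if some index occurs exactly once. Three kinds of summands remain.
\begin{enumerate}
    \item $a = b \ne j = l$. There are at most $km$ of these, and each equals $2V^2$.
    \item $\{a, b\} = \{j, l\}$ with $j \ne l$. There are at most $2km$ of these. Averaging over the fresh labels shows that each equals $\EE[\langle Z_j, Z_l \rangle^2]$, which is at most $V^2$ by Cauchy--Schwarz.
    \item $a = b = j = l$. There are $k$ of these, and each is at most $2V$ since $\|D_j\|^2 \le 2$.
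\end{enumerate}
The double sum is therefore at most $k V (4 m V + 2)$. Substituting in \eqref{eqn:copies} and using $\EE[k] = m (1 - 1/m)^n$ proves the lemma.
\end{IEEEproof}

We apply the lemma at a center $q$ satisfying
\begin{equation}
    \|q - \pitil\| \le \Delta/4, \qquad V = V(q) \ge v. \label{eqn:center}
\end{equation}
If $V_0 \ge \Delta/4$, take $q = \pitil$. Otherwise $v = \Delta/4 \le 1/4$, and the largest entry of $\pitil$, say the first, is at least $\|\pitil\|^2 > 3/4$. Obtain $q$ by moving mass $s = v/\sqrt 2$ from the first symbol to the second. Then $\|q - \pitil\| = v$ and $1/2 \le q_1 \le 1 - s$, so \eqref{eqn:V} gives
\begin{equation*}
    V(q) \ge 2 q_1 (1 - q_1) \ge 2 s (1 - s) = v (\sqrt 2 - v) \ge v.
\end{equation*}

Now take $r = 3\Delta/4$ and $m = 2n + \lceil 12 V / r^2 \rceil$. By \eqref{eqn:center}, we have $\BB(q, r) \subseteq \BB(\pitil, \Delta)$ and $r \le 3V$. The latter gives $1/m \le r^2/(12 V) \le V$. Hence
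\begin{IEEEeqnarray*}{rCl}
    R^*(\pitil, \Delta) &\overset{(a)}{\ge}& \frac Vm \left(1 - \frac 1m\right)^n \left(1 - \frac{6V}{m r^2}\right) \\
    &\overset{(b)}{\ge}& \frac Vm \left(1 - \frac{n + 6V/r^2}{m}\right) \overset{(c)}{\ge} \frac{V}{2m},
\end{IEEEeqnarray*}
where $(a)$ is Lemma~\ref{lem:urn}, $(b)$ uses $\prod_i (1 - x_i) \ge 1 - \sum_i x_i$ for $x_i \in [0, 1]$, and $(c)$ holds by the choice of $m$. Finally, $m \le 3n + 12 V/r^2$, so
\begin{equation*}
    \frac{2m}{V} \le \frac{6n}{V} + \frac{24}{r^2} \le \frac{6n}{v} + \frac{43}{\Delta^2}.
\end{equation*}

\subsection{Proof of Corollary~\ref{cor:all}}

Each bound comes from substituting a lower bound on $v$ in \eqref{eqn:main}.
\begin{enumerate}
    \item For \eqref{eqn:c1}, use $v \ge \Delta/4$ and $24 + 43 = 67$.
    \item For \eqref{eqn:c2}, use $v \ge 1 - 1/d \ge 1/2$ and $12 + 43 = 55$.
    \item For \eqref{eqn:c3}, use $V_0 \le v$ and $V_0 \le 1$ to get the lower bound $V_0 / (6n + 43/\Delta^2)$, and note that $\frac 64 + \frac{43}{12} < 6$.
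    \item For \eqref{eqn:c4}, use $\bar V \le V_0 + 2 \Delta \le 9 v$ and Theorem~\ref{thm:ub}.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:small}}

As in \cite{bt}, we use Le Cam's two-point idea \cite{yu} in square-root coordinates. Here it is enough to vary the probability of one symbol against the rest.

Assume $V_0 > 0$, and choose $i$ such that $p = \pitil_i$ satisfies $p (1 - p) \ge V_0/d$. Let $\nu$ be $\pitil$ conditioned on $[d] \setminus \{i\}$, and define the distributions
\begin{equation*}
    \pi^{\theta} = (\sin^2 \theta)\, e_i + (\cos^2 \theta)\, \nu, \qquad \theta \in \RR.
\end{equation*}
Then $\pitil = \pi^{\theta_0}$ for $\theta_0 = \arcsin \sqrt p$, and
\begin{equation}
    \|\pi^{\theta} - \pi^{\eta}\|^2 = L \sin^2(\theta + \eta) \sin^2(\theta - \eta), \label{eqn:segment}
\end{equation}
where $L = 1 + \|\nu\|^2$ lies in $[\frac{d}{d - 1}, 2]$.

Let $\epsilon = \min(\Delta^2, \frac{1}{2n})$, choose $\tau \in [0, \frac{\pi}{4}]$ with $\sin^2 2\tau = \epsilon$, and set $\pi^{(\pm)} = \pi^{\theta_0 \pm \tau}$.
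\begin{enumerate}
    \item Both points lie in $\BB(\pitil, \Delta)$, since \eqref{eqn:segment} gives $\|\pi^{(\pm)} - \pitil\|^2 \le 2 \sin^2 \tau \le \sin^2 2\tau \le \Delta^2$.
    \item Again by \eqref{eqn:segment},
    \begin{equation*}
        \|\pip - \pim\|^2 = 4 L p (1 - p) \epsilon \ge \frac{4 V_0 \epsilon}{d - 1}.
    \end{equation*}
    \item By the formula for the cosine of a difference,
    \begin{equation*}
        \sum_{j = 1}^d \sqrt{\pip_j \pim_j} \ge \cos 2\tau = \sqrt{1 - \epsilon}.
    \end{equation*}
\end{enumerate}
Let $P_{\pm}$ be the law of $X^n$ under $\pi^{(\pm)}$. For any estimator and any sample $x^n$,
\begin{equation*}
    \|\pip - \pim\| \le \|\pip - \hat \pi(x^n)\| + \|\pim - \hat \pi(x^n)\|.
\end{equation*}
Multiply by $\sqrt{P_+(x^n) P_-(x^n)}$ and sum over $x^n$. The sum on the left factors over the $n$ samples, and Cauchy--Schwarz applies to each of the two sums on the right. This yields
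\begin{equation*}
    \|\pip - \pim\| \, (1 - \epsilon)^{n/2} \le 2 \sqrt{R(\pitil, \Delta, \hat \pi)}.
\end{equation*}
Squaring and using $(1 - \epsilon)^n \ge 1 - n \epsilon \ge \frac 12$, we obtain $R(\pitil, \Delta, \hat \pi) \ge \frac{V_0}{d - 1} \cdot \frac{\epsilon}{2}$, as claimed.

\end{document}
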